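# The Query Complexity of Tracking a Non-Degenerate Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

How many evaluations does it take to follow a local minimum of a time-varying non-convex function? We consider unconstrained objectives of arbitrary dimension on a unit time interval. They are Lipschitz in time, have bounded derivatives of orders $2$ to $k$, and have Hessian at least $\mu I$ along the tracked path. For a small fixed precision and $k=3$, the answer is $\Theta(\mu^{-2})$ gradient evaluations, or $\Theta(\mu^{-3/2})$ evaluations of all derivatives. For $k\ge4$, the latter number is $\Theta(\mu^{-(k+2)/(2k-2)})$, and for $k=2$ it is infinite. The lower bounds hold for randomized algorithms. For every $k\ge3$, the largest momentum parameter that is always safe in the tracking ODE of Massicot and Marecek is of order $\mu^3$. With non-negativity constraints, smoothness and a uniform strong second-order condition give no finite bound.

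## 1 Introduction

When the data of a non-convex problem change over time, it is tempting to solve the problem once and then follow the solution. Massicot and Marecek [1] made this approach precise for smooth problems with equality and inequality constraints. In the absence of constraints, their method integrates

$$\dot x=-\tfrac1\alpha\nabla_xf(x,t),\tag{ODE}$$

where $\alpha>0$ is a momentum parameter. They consider a *contracting basin*, that is, a moving region in which every critical point minimizes the objective over the region. Their main theorem states that the minimum of such a basin is tracked to any precision once $\alpha$ is small enough. It gives no bound on $\alpha$ or on the work involved. We ask which bounds are possible, for this method or any other.

We study the problem

$$\inf_{x\in\mathbb R^n}f(x,t),\qquad t\in[0,1],$$

where

- $f$ is coercive in $x$ and $1$-Lipschitz in $t$, and its derivatives of orders $2$ to $k$ in $(x,t)$ are bounded by $1$,
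- a continuous branch of local minima starts at a known point, and the Hessian along it is at least $\mu I$, so that the branch has no bifurcation,
- the value of the branch at $t=1$ must be attained to within a small constant.

We obtain the following worst-case bounds for small $\mu$. The constants depend on $k$ only, and the dimension is unrestricted.

| Smoothness | Largest safe $\alpha$ | Gradient queries | Queries for all derivatives |
|---|---|---|---|
| $k=2$ | not studied | $\infty$ | $\infty$ |
| $k=3$ | $\Theta(\mu^3)$ | $\Theta(\mu^{-2})$ | $\Theta(\mu^{-3/2})$ |
| $k\ge4$ | $\Theta(\mu^3)$ | $\Omega(\mu^{-1-1/(k-2)})$, $O(\mu^{-2})$ | $\Theta(\mu^{-(k+2)/(2k-2)})$ |

The gradient bounds for $k\ge4$ do not match, and we leave that gap open.

For $k\le4$, the query lower bounds hold even if $f(\cdot,t)$ has *exactly one critical point* at every time. Every ball containing the branch is then a contracting basin. By comparison, $O(\mu^{-1/2}\log(1/\mu))$ gradients suffice when $f(\cdot,t)$ is $\mu$-strongly convex.

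Furthermore, we show that inequalities change the picture. Under the constraints $x\ge0$, no finite number of queries suffices for any $k$, even if the strong second-order condition holds with a constant depending on $k$ only.

## 2 Related Work

The counting of oracle queries in optimization goes back to Nemirovski and Yudin [2]. For continuation methods on polynomial systems, Shub [3] bounds the number of Newton steps by the length of the path in a condition metric.

When the objective is convex, much is known. Simonetto et al. [4] analyse prediction-correction methods under bounded second and third derivatives, and Madden et al. [5] bound the tracking error of first-order methods from above and below. Liu and Grigas [6] bound the cost of approximating a solution path. Their Lemma 3.7 controls squared step lengths by the change in the objective, in the same spirit as our Lemma 5.

When the objective is not convex, the tracking results that we know of give sufficient conditions. Fattahi et al. [7] derived (ODE) to study spurious trajectories. Tang et al. [8] and Ding et al. [9] prove tracking in terms of the speed of a branch and the behaviour of the objective in a neighbourhood of it. Iwakiri et al. [10] track stationary points. In our class the speed can reach $1/\mu$, and the radius of convexity can be of order $\mu$. Reasoning from these two quantities gives $\alpha=O(\mu^3)$ and $O(\mu^{-2})$ Newton steps. We show that the first estimate is sharp and the second is not. We know of no earlier query lower bound for tracking a branch of local minima in terms of its curvature.

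For time-invariant problems, Carmon et al. [11] proved lower bounds for finding approximate stationary points. Zhou [12] obtained the sharp first-order exponents with chains of quadratic blocks, and Zhang et al. [13] extended the Hessian-Lipschitz bound to randomized algorithms. Those bounds grow as the precision tends to zero, and they do not promise a path from the starting point to a solution.

Our Proposition 7 has the same static skeleton as [13]: quadratic blocks linked by flat gates, and hidden by a random rotation in high multiplicity. The reduction to Krylov spaces is related to [14], and a rescaled quadratic chain serves as a delay in [15]. What we add there is the time dependence, the non-degenerate branch, and an error that does not shrink with $\mu$. Proposition 8 and Theorem 10 use a different mechanism. Our second algorithm uses the fact, exploited by Ahmadi and Zhang [16], that the region where a cubic polynomial is convex is itself convex.

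## 3 Our Approach

Informally, the exponents come from three lengths.

The first is the length of the branch. Although its speed can reach $1/\mu$, its length is only $O(\mu^{-1/2})$. Our unconstrained query lower bounds use this whole budget, through one weakly restrained variable that we call the *clock*.

The second is the distance between two minima of curvature $\mu$. For $k=3$ it can be of order $\mu$, so the branch splits into $\mu^{-3/2}$ stages. In a *cascade*, each stage has to be completed before the next can be seen. With gradients only, each stage costs $\mu^{-1/2}$ queries. For $k\ge4$ a saddle point can still lie at distance of order $\mu$, but another such minimum cannot be closer than order $\sqrt\mu$. A corrector that insists on positive curvature can therefore take longer steps.

The third is the size of a region in which information can be hidden. A force of size $\mu^{3/2}$ can exchange two minima at distance $\sqrt\mu$, and it can be switched on and off within a distance $\mu^{3/(2k-2)}$. In a *braid*, each stage of that length secretly does or does not exchange two minima. The algorithm then has to compute parities.

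## 4 Structural Results

### 4.1 Assumptions

We write $f_t=f(\cdot,t)$. The symbol $\nabla$ denotes derivatives in $x$, and $D^i$ denotes the $i$-th derivative in $(x,t)$. Vectors carry the Euclidean norm, and multilinear forms the operator norm. The positive constants $c,C$ depend on $k\ge2$ only and may change from line to line.

**Assumption 1 (Smoothness).** *The function $f:\mathbb R^n\times[0,1]\to\mathbb R$ is of class $C^k$, each $f_t$ is coercive, $|\partial_tf|\le1$, and $\|D^if\|\le1$ for $2\le i\le k$.*

**Assumption 2 (Branch).** *There is a continuous $x^*:[0,1]\to\mathbb R^n$ with $x^*(0)=0$ such that, for all $t$,*

$$\nabla f_t(x^*(t))=0,\qquad\nabla^2f_t(x^*(t))\succeq\mu I.$$

For $\mu\in(0,1]$, let $\mathcal F_k(\mu)$ be the class of functions, in any dimension, that satisfy both assumptions. By the implicit function theorem, the branch $x^*$ is unique and continuously differentiable. We put $f^*(t)=f_t(x^*(t))$.

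If $k\ge3$, then $f_t$ is $\mu/2$-strongly convex on the ball of radius $\mu/2$ around $x^*(t)$. These balls form a contracting basin, so our class lies within the setting of [1].

### 4.2 First Definitions

**Definition 3 (Queries).** A *gradient query* at $(x,t)$ returns $f$ and $Df$ there. A *full query* returns the value and all derivatives that exist there. An algorithm knows $n,k,\mu$ and the starting point. It may be randomized and may query any points in any order. It returns a feasible point $\hat x$, and it *succeeds with precision $\epsilon$* if $f_1(\hat x)<f^*(1)+\epsilon$.

**Definition 4 (Complexity).** Let $Q_{\rm grad}(k,\mu,\epsilon)$ be the least $q$ such that, in every dimension, some algorithm making at most $q$ gradient queries succeeds with probability at least $1/2$ on each $f\in\mathcal F_k(\mu)$. Define $Q_{\rm full}$ likewise for full queries.

A family of instances with a common dimension and starting point *defeats $q$ queries with gap $\epsilon$* if every algorithm making at most $q$ queries fails at precision $\epsilon$, with probability at least $0.9$, on some member.

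These definitions are generous to the algorithm, which may look into the future and is judged only at the end. Our own algorithms move forward in time and are accurate at all times.

### 4.3 The Length of a Branch

**Lemma 5.** *If $f\in\mathcal F_k(\mu)$, then $|\dot x^*|\le1/\mu$, and the length of the branch is at most $\sqrt{3/\mu}$.*

*Proof.* Let $H=\nabla^2f_t(x^*(t))$. Differentiating the stationarity condition gives $H\dot x^*=-\partial_t\nabla f$, which proves the first claim. It also gives

$$\frac{\rm d}{{\rm d}t}\big[\partial_tf(x^*(t),t)\big]=\partial_t^2f-\dot x^{*\top}H\dot x^*\le1-\mu|\dot x^*|^2 .$$

Since $|\partial_tf|\le1$, integration yields $\mu\int_0^1|\dot x^*|^2\le3$. The Cauchy–Schwarz inequality concludes the proof. ∎

### 4.4 The Momentum Threshold

**Theorem 6 (Momentum Threshold).** *Let $k\ge3$, and let $x$ solve (ODE) with $x(0)=0$.*

1. *If $f\in\mathcal F_k(\mu)$ and $\alpha\le\mu^3/4$, then $|x(t)-x^*(t)|\le2\alpha/\mu^2$ for all $t$.*
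2. *For each $\mu\le c$ there is $f\in\mathcal F_k(\mu)$, with $n=2$, such that $f_1(x(1))\ge f^*(1)+c$ for every $\alpha\ge C\mu^3$.*

The first part is a standard Lyapunov estimate, cf. [9]. The second is an instance of rate-induced tipping [17]. Both are proved in Appendix B.

The stability limit of an explicit integrator at unit curvature is a time step of order $\alpha$. With such steps and a safe constant $\alpha$, the method of [1] spends at least order $\mu^{-3}$ gradients, however large $k$ is.

### 4.5 Cascades and Braids

**Proposition 7 (Cascade).** *Let $\mu\le c$. In each case below, there is a family in $\mathcal F_k(\mu)$ that defeats the stated number of queries with gap $c$:*

1. *any given number of full queries, if $k=2$;*
2. *$c\,\mu^{-1/2-1/(k-2)}$ full queries, if $k\ge3$;*
3. *$c\,\mu^{-1-1/(k-2)}$ gradient queries, if $k\ge3$.*

*For every member and every $t$, the only critical point of $f_t$ is its global minimizer $x^*(t)$.*

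**Proposition 8 (Braid).** *Let $k\ge4$ and $\mu\le c$. There is a family in $\mathcal F_k(\mu)$, of dimension $O(\log(1/\mu))$, that defeats $c\,\mu^{-(k+2)/(2k-2)}$ full queries with gap $c$.*

The proofs are in Appendices C and D.

### 4.6 The Main Result

**Theorem 9 (Tracking without Constraints).** *For each $k\ge2$ there is $\epsilon_k>0$ such that, whenever $0<\mu\le\epsilon\le\epsilon_k$,*

$$Q_{\rm full}(k,\mu,\epsilon)=\begin{cases}\infty&\text{if }k=2,\\ \Theta(\mu^{-3/2})&\text{if }k=3,\\ \Theta\big(\mu^{-(k+2)/(2k-2)}\big)&\text{if }k\ge4,\end{cases}\qquad Q_{\rm grad}(3,\mu,\epsilon)=\Theta(\mu^{-2}).$$

*The implied constants depend on $k$ only.*

*Proof.* The lower bounds are Propositions 7 and 8. Propositions 11 and 12 below give algorithms with the stated costs and with $|\hat x(t)-x^*(t)|\le\sqrt\mu$ at all times. Since $\|D^2f\|\le1$, their error in value is at most $\mu/2<\epsilon$. ∎

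Now consider the constraints $x\ge0$, for which LICQ always holds. A KKT point satisfies the *strong second-order condition with constant $\mu$* if the Hessian, restricted to the coordinates whose multipliers vanish, is at least $\mu I$. Such a point is a strict local minimum, and it is strongly regular [18]. In particular, it is locally the only KKT point and it does not bifurcate.

**Theorem 10 (No Bound with Inequalities).** *For every $k\ge2$ there is $c>0$ such that, for every $q$, some family of problems $\inf_{x\ge0}f(x,t)$ defeats $q$ full queries with gap $c$. Each member satisfies Assumption 1. Its branch is a continuous path of KKT points satisfying the strong second-order condition with constant $c$.*

The proof is in Appendix D. In [1], inequalities are reduced to equalities through squared slack variables. Theorem 10 shows that no reduction can carry the bounds of Theorem 9 over to inequalities under these hypotheses. In our instances the active set changes many times, and most of these changes occur while the multipliers are very small.

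## 5 Algorithms

We need two algorithms, one for $k=3$ and one for $k\ge4$. Both spend queries in proportion to the length of the branch.

### 5.1 A Predictor-Corrector Method

Let $\delta=\mu/100$. At a point $(x_j,t_j)$, write $H=\nabla^2f$, $\bar u=H^{-1}\nabla f$ and $\bar v=H^{-1}\partial_t\nabla f$.

> **Algorithm 1.** Start from $x_0=0$ and $t_0=0$. While $t_j<1$:
> 1. Find $u,v$ with $|u-\bar u|\le\delta/5$ and $|v-\bar v|\le(1+|\bar v|)/10$.
> 2. Set $\Delta=\min\{\delta/(1+|v|),\,1-t_j\}$.
> 3. Output $\hat x(t_j+s)=x_j-u-sv$ for $0<s\le\Delta$.
> 4. Set $t_{j+1}=t_j+\Delta$ and $x_{j+1}=\hat x(t_{j+1})$.

**Proposition 11.** *On $\mathcal F_3(\mu)$, Algorithm 1 keeps $|\hat x(t)-x^*(t)|\le\delta$. It can be run with $O(\mu^{-3/2})$ full queries, or with $O(\mu^{-2})$ gradient queries and no matrix inversion.*

*Proof.*

*Part 1: Accuracy.* Suppose that $|x_j-x^*(t_j)|\le\delta$, so that $\frac\mu2I\preceq H\preceq I$. Let $\xi(s)=x^*(t_j+s)-x_j$ for $0\le s\le\Delta$. As long as $|\xi(s)|\le3\delta$, Taylor's formula for $\nabla f$ gives

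$$|\xi(s)+\bar u+s\bar v|\le\frac{|\xi(s)|^2+s^2}{\mu}\le\frac\delta{10}.\tag{1}$$

At $s=0$ this shows $|\bar u|\le1.1\,\delta$. The ratio $(1+|v|)/(1+|\bar v|)$ lies in $[0.9,1.1]$, so $s(1+|\bar v|)\le1.2\,\delta$. Thus (1) implies $|\xi(s)|\le2.4\,\delta$, and by continuity (1) holds on all of $[0,\Delta]$. Hence

$$|\xi(s)+u+sv|\le(0.1+0.2+0.12)\,\delta<\delta .$$

*Part 2: Number of steps.* In every step but the last, (1) gives

$$\Delta+|\xi(\Delta)-\xi(0)|\ge\Delta(1+|\bar v|)-0.2\,\delta\ge0.7\,\delta .$$

By Lemma 5, the left-hand sides sum to at most $1+\sqrt{3/\mu}$. There are therefore $O(\mu^{-3/2})$ steps, and each needs one full query.

*Part 3: Gradients only.* Chebyshev approximation gives a polynomial $p$ of degree $O(\mu^{-1/2})$ with $|1-zp(z)|\le1/20$ on $[\mu/2,1]$. Applying $p(H)$ to $\nabla f$ and $\partial_t\nabla f$ approximates $\bar u$ and $\bar v$ with relative error $1/20$. This meets the tolerances of step 1 with margins of at least $\delta/10$ and $1/10$.

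Replace $\partial_t\nabla f$ and each product with $H$ by a difference quotient of gradients. Since $\|D^3f\|\le1$, the resulting error tends to zero with the increment, uniformly over the class. For a small enough increment, a step thus costs $O(\mu^{-1/2})$ gradient queries. Taking the spatial quotients at the later of the two times used keeps the queries in chronological order. ∎

### 5.2 A Convex Corrector

For $k\ge4$, let

$$\delta=\sqrt\mu/100,\qquad R=(\mu\delta)^{1/(k-1)},\qquad t_j=j/\lceil1/(\mu\delta)\rceil .$$

Note that $1\ge R\ge(\mu\delta)^{1/3}\ge21\,\delta$.

> **Algorithm 2.** Start from $x_0=0$. While $t_j<1$:
> 1. If there has been no query yet, or if $(x_j,t_{j+1})$ is farther than $R/2$ from the last query, query this point. Store the Taylor polynomial $P$ of $f$ there, of degree $k-1$ in $(x,t)$.
> 2. Let $p$ be the cubic Taylor polynomial of $P(\cdot,t_{j+1})$ at $x_j$.
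> 3. Let $x_{j+1}$ minimize $p$ over $S=\{x:\nabla^2p(x)\succeq\frac\mu2I\}$.
>
> The output $\hat x(t)$ is $x_j$ for the largest $t_j\le t$.

Since $\nabla^2p$ is affine, $S$ is closed and convex, and $p$ is strongly convex on it. Step 3 is therefore a convex program.

**Proposition 12.** *On $\mathcal F_k(\mu)$ with $k\ge4$, Algorithm 2 keeps $|\hat x(t)-x^*(t)|\le2\delta$ and makes $O(\mu^{-(k+2)/(2k-2)})$ full queries.*

*Proof.*

*Part 1: Accuracy.* By Lemma 5, the branch moves by at most $\delta$ between consecutive times $t_j$. It suffices to show $|x_j-x^*(t_j)|\le\delta$ by induction. Assume this for $j$ and let $z=x^*(t_{j+1})$, so that $|z-x_j|\le2\delta$.

At time $t_{j+1}$, the segment from $x_j$ to $z$ lies within distance $R$ of the last query. Within that distance, Taylor's formula gives

$$|\nabla P-\nabla f|\le\frac{R^{k-1}}6=\frac{\mu\delta}6,\qquad\|\nabla^2P-\nabla^2f\|\le\frac{R^{k-2}}2\le\frac\mu{42},\qquad\|D^4P\|\le2 .$$

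Consequently,

$$|\nabla p(z)|\le\frac{\mu\delta}6+\frac83\delta^3\le\frac{\mu\delta}2,\qquad\nabla^2p(z)\succeq\Big(\mu-\frac\mu{42}-4\delta^2\Big)I\succeq\frac\mu2I .$$

Thus $z\in S$, and $x_{j+1}$ exists. Strong convexity on $S$ and the optimality of $x_{j+1}$ yield

$$\frac\mu2|z-x_{j+1}|^2\le\langle\nabla p(z)-\nabla p(x_{j+1}),z-x_{j+1}\rangle\le|\nabla p(z)|\,|z-x_{j+1}| .$$

Hence $|z-x_{j+1}|\le\delta$.

*Part 2: Number of queries.* Consecutive queries are more than $R/2$ apart, and each lies within $2\delta$ of the branch at its own time. Between them, the curve $t\mapsto(x^*(t),t)$ has length at least $R/2-4\delta\ge R/4$. By Lemma 5 there are $O(\mu^{-1/2}/R)$ queries, and $R$ is of order $\mu^{3/(2k-2)}$. ∎

## 6 Conclusions

A contracting basin does not by itself make tracking cheap. With two bounded derivatives the number of queries is unbounded. With three, the $\mu^{-3}$ gradients of the explicitly integrated ODE can be reduced to order $\mu^{-2}$ and no further. Higher derivatives lower the exponent from $3/2$ to $1$, $7/8$, $4/5$, and so on towards $1/2$.

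Two questions remain. One is the gradient complexity for $k\ge4$, which for $k=4$ lies between $\mu^{-3/2}$ and $\mu^{-2}$. The other is the extension of the matching algorithms to non-linear equality constraints, which we have not carried out.

## Appendix A: Switches and the Clock

We call a function *tame* if $|\partial_tf|\le C$ and $\|D^if\|\le C$ for $2\le i\le k$. By polarization, it is enough to bound directional derivatives along unit vectors.

Given a small $\lambda\le1/64$, we construct tame coercive functions with a branch of curvature at least $c\lambda$ and a gap of at least $1$. Dividing by a constant and translating the starting point to the origin gives members of $\mathcal F_k(\mu)$ with gap $c$, where $\mu$ is a fixed multiple of $\lambda$. The division also rescales $\alpha$ by a constant.

For query bounds, we draw the instance at random and show that every deterministic algorithm fails with probability at least $0.9$. Averaging then covers randomized algorithms.

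Fix the following $C^\infty$ functions.

- The *gate* $\theta$ is non-decreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$.
- The *saturation* $\ell$ is odd and satisfies $0\le\ell'\le1$. It equals the identity on $[-9,9]$ and is constant on $[10,\infty)$.
- The *cutoff* $\kappa(u)=1-\theta(|u|^2/36)$ equals $1$ for $|u|\le3$ and $0$ for $|u|\ge5$. Its derivatives are bounded independently of the dimension of $u$.
- The *switches* $\tau_i(t)=\theta(3t-i+1)$, for $i=1,2,3$, rise from $0$ to $1$ in successive thirds of $[0,1]$.

Put $s=\sqrt\lambda$. The *clock* is the tame, non-negative function

$$K(y,t)=\tfrac12\big(s^2y^2+\tau_1(t)^2\big)-\tau_1(t)\,\ell(sy).$$

It equals $\frac12(sy-\tau_1)^2$ for $|sy|\le9$. Everywhere, $\partial_yK$ has the sign of $y-y^*(t)$, where $y^*(t)=\tau_1(t)/s$.

## Appendix B: Proof of Theorem 6

*Part 1: Small momentum.* Let $e=x-x^*$. While $|e|\le\mu$, Taylor's formula gives $\langle\nabla f_t(x),e\rangle\ge\frac\mu2|e|^2$. With Lemma 5,

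$$\tfrac12\tfrac{\rm d}{{\rm d}t}|e|^2\le-\tfrac\mu{2\alpha}|e|^2+\tfrac1\mu|e| .$$

The right-hand side is negative for $2\alpha/\mu^2<|e|\le\mu$. Since $e(0)=0$ and $2\alpha/\mu^2\le\mu/2$, the first claim follows.

*Part 2: The instance.* Let $\phi(a)=\int_0^az(z+\lambda)\kappa(z)\,{\rm d}z$ and $W(a)=(1-\kappa(a))a^2$. Then $|\phi|\le55$ and $\phi'\ge-\lambda^2/4$, and $\phi'\ge0$ outside $(-\lambda,0)$. Define

$$f(p,b,t)=\phi(p-b)+\phi(b)-t\,\ell(b)+W(p)+W(b)-241\,\tau_3(t)\,\theta(p).$$

One may picture a ball at $p$ resting in a shallow cup at $b$. The function is tame and coercive.

Let $b^*(t)\in[0,1)$ solve $b^*(b^*+\lambda)=t$. When $\tau_3(t)>0$ we have $t>3/4$, and hence $b^*>1/2$. So $p=b=b^*(t)$ is a branch of critical points. Its Hessian form is $\lambda({\rm d}p-{\rm d}b)^2+(\lambda+2b^*)\,{\rm d}b^2$, whose eigenvalues are at least $\lambda/3$.

The sum of the first three terms of $f$ lies in $[-120,120]$. Hence $f_1\ge f^*(1)+1$ wherever $p\le1/4$.

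*Part 3: The ball leaves the cup.* Let $\alpha\ge8\lambda^3$ and $t_0=4\alpha/\lambda$. Along (ODE),

$$\alpha\dot p=-\phi'(p-b)\le\lambda^2/4\ \text{ if }|p|\le\tfrac14,\qquad\alpha\dot b\ge t-(b+\lambda/2)^2\ \text{ if }|b|\le1 .$$

The first inequality gives $p(t)\le\lambda$ for $t\le t_0$. If $t_0\ge1$ we are done.

Otherwise, the second inequality shows that $b\ge-\lambda/2$ at all times. It also gives $\alpha\dot b>3\lambda^2$ whenever $b\le3\lambda$ and $t\ge t_0/2$, because $t_0/2\ge16\lambda^2$. As $(3\lambda^2/\alpha)(t_0/2)=6\lambda$, we obtain $b\ge3\lambda$ for all $t\ge t_0$. From then on, $p\in[\lambda,2\lambda]$ implies $p-b\le-\lambda$, and so $\dot p\le0$. Thus $p(1)\le\lambda$. ∎

## Appendix C: Proof of Proposition 7

**Lemma 13 (Delay line).** *For every $m\ge1$ there are a symmetric tridiagonal $m\times m$ matrix $T$, a vector $w$ and a number $\beta\in[1,24]$ such that*

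$$I\preceq T\preceq(1+4m^2)I,\qquad Tw=\beta e_1,\qquad T\bar w=\beta e_m,\qquad1=w_m\le w_1\le8,\qquad|w|\le14 .$$

*Here $\bar w$ is $w$ with its entries reversed.*

*Proof.* For $m=1$, take $T=w=\beta=1$. Otherwise let $\pi_1=\pi_m=1$, and let $\pi_i=1/m$ for $1<i<m$. Writing $z_i=\sqrt{\pi_i}\,p_i$, define $T$ by

$$z^\top Tz=\sum_i\pi_ip_i^2+m\sum_{i<m}(p_i-p_{i+1})^2 .$$

The bounds on $T$ follow from $p_i^2\le mz_i^2$.

Let $w$ be the vector $z$ given by $p_m=1$ and $p_i=p_{i+1}+\frac1m\sum_{l>i}\pi_lp_l$. By downward induction, $p_{i+1}\le p_i\le(1+2/m)p_{i+1}$, so $1\le p_i\le e^2<8$. Substitution gives $(Tw)_i=0$ for $i>1$, and $(Tw)_1=\sum_l\pi_lp_l=:\beta$. The bounds on $\beta$ and $|w|$ follow from $\sum_l\pi_l\le3$. Finally, $T$ is invariant under reversal. ∎

*Proof of Proposition 7.*

*Part 1: The construction.* Choose $r\in(0,1]$ with $\lambda r^{2-k}\le1$, and an integer $1\le m\le\lceil1/s\rceil$. Let $N=\lfloor1/(2rs)\rfloor$. Define stage lengths by $r_1=\dots=r_N=r$ and by $r_{j+1}=\min(2r_j,1)$ for $j\ge N$. Let $J\ge N$ be the first index with $r_J=1$. The stages after the $N$-th amplify the final error to a constant. Put

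$$y_j=r_1+\dots+r_j,\qquad\theta_j(y)=\theta\big((y-y_{j-1})/r_j\big).$$

Then $y_J\le Nr+3\le1/s-1$. At every $y$, either $\theta_{j+1}$ vanishes nearby or $\theta_j(y)=1$.

The variables are $y$ and $u=(u_1,\dots,u_M)\in(\mathbb R^m)^M$, where $M\ge J$ will be large. Let $A=\lambda\,{\rm diag}(T,\dots,T)$, so that $\lambda I\preceq A\preceq CI$. For $1\le j\le J$, let $a_j$ and $b_j$ be the first and last entries of $u_j/r_j$, and let $b_0=1$. Define

$$\Psi=\sum_{j=1}^J\lambda r_j^2\beta\,\theta_j(y)\Big[\tfrac12w_1\theta_j(y)-\theta(b_{j-1})\,\ell(a_j)\Big]-\tau_3(t)\,\theta_{J+1}(y)\,\theta(b_J),$$

$$F(u,y,t)=K(y,t)+\tfrac12u^\top Au+\kappa(u/R)\,\Psi(u,y,t).$$

Consider a unit direction whose $u$-blocks are $\xi_j$, and put $\xi_0=0$. Along it, the $i$-th derivative of the $j$-th summand is at most

$$C\lambda r_j^{2-i}\big(|\xi_{j-1}|^i+|\xi_j|^i+\mathbf 1_{[y_{j-1},y_j)}(y)\big).$$

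For $2\le i\le k$ these bounds sum to at most $C$, so $\Psi$ is tame.

Moreover, $\Psi$ and $D\Psi$ are bounded independently of $M$. We may therefore fix $R\ge14\sqrt J$, independently of $M$, so large that $F$ is tame and $\nabla_uF\ne0$ for $|u|\ge3R$. Each $F_t$ is coercive.

*Part 2: There is one critical point.* Suppose that $\nabla_uF=0$. Then the cutoff equals $1$ nearby, and $u_j=0$ for $j>J$. For $j\le J$, Lemma 13 gives

$$u_j/r_j=\gamma_jw+\bar\gamma_j\bar w,\qquad\gamma_j=\theta_j\,\theta(b_{j-1})\,\ell'(a_j)\in[0,1].$$

Here $\bar\gamma_j$ is a positive multiple of $\theta_{j+1}\theta'(b_j)\ell(a_{j+1})$, with $\tau_3$ in place of $\ell(a_{J+1})$. Thus $a_j=\gamma_jw_1+\bar\gamma_j$ and $b_j=\gamma_j+\bar\gamma_jw_1$. Downward induction shows that $\bar\gamma_j\ge0$ and $a_j\ge0$. It follows that $a_j\le8b_j$.

We now use upward induction, with the hypothesis $\theta_j\theta(b_{j-1})=\theta_j$, which holds for $j=1$. If $\bar\gamma_j>0$, then $\theta_j=1$ and $b_j<1/2$. This gives $a_j<4$, hence $\gamma_j=1$ and $b_j\ge1$, a contradiction. So $\bar\gamma_j=0$, $a_j\le8$ and $b_j=\gamma_j=\theta_j$. This implies the hypothesis for $j+1$.

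Therefore $u=u^*(y)$, where $u_j^*(y)=r_j\theta_j(y)w$ for $j\le J$ and $u_j^*=0$ otherwise. Near any point $(u^*(y),y)$, the saturations and the cutoff are inactive, and each gate $\theta(b_j)$ either equals $1$ or is multiplied by zero. There,

$$F=K+\tfrac12(u-u^*(y))^\top A\,(u-u^*(y))-\tau_3\,\theta_{J+1}(y).\tag{2}$$

The term $-\tau_3\theta_{J+1}'$ is non-positive, and it vanishes unless $y<1/s=y^*(t)$. So $\partial_yF$ has the sign of $y-y^*(t)$ at $u=u^*(y)$. The only critical point is thus $(u^*(y^*),y^*)$, and it is the global minimizer by coercivity.

At most one $\theta_j'$ is non-zero at any $y$, so $|{\rm d}u^*/{\rm d}y|\le C$. By (2), the Hessian on the branch is at least $c\lambda I$, and the final value of the branch is $-1$.

*Part 3: Truncations.* Let $q=Jm$, and let $E_i$ be the span of the first $i$ coordinates of $u$. For $1\le i\le q$, obtain $F_i$ from $F$ by replacing $\theta(b_j)$ with $0$ whenever $jm\ge i$. What remains of $\Psi$ involves only the first $i$ coordinates of $u$. Hence

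$$\nabla_uF_i\in Au+\mathbb Ru+E_i.\tag{3}$$

In $F_q$, only the last term of $\Psi$ is removed. Since $\theta(b_{j-1})\ell(a_j)\le\max(a_j,0)$, completing squares as in (2) shows that $\frac12u^\top Au$ plus the remaining sum is non-negative. As $0\le\kappa\le1$, we get $F_q\ge0$ everywhere.

*Part 4: What the algorithm learns.* The instance is $f(x,y,t)=F(U^\top x,y,t)$, where $U$ is a uniformly random orthogonal matrix. Fix a deterministic algorithm with $q-1$ queries, and count its output as a $q$-th query. The queries are gradient queries, or full queries if $m=1$. Consider the modified run in which query $i$ is answered using $F_i$.

We construct independent standard Gaussian vectors $g_1,\dots,g_q$. Let $W_i$ be the smallest $A$-invariant subspace containing $g_1,\dots,g_i$, and let $S_i=E_i+W_i$. Since $A$ has at most $m$ distinct eigenvalues, $\dim W_i\le im$. The *history* after step $i$ consists of $g_1,\dots,g_i$ and the restriction of $U$ to $S_i$. We maintain two properties:

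- the history determines the first $i$ answers;
- given the history, $U$ is uniform among the orthogonal maps with that restriction.

Let $x_i$ be the $x$-component of query $i$. Choose, as a function of the history, a unit vector $\nu\perp US_{i-1}$ with $x_i\in US_{i-1}+\mathbb R\nu$. Given the history, $U^\top\nu$ is uniform on the unit sphere of $S_{i-1}^\perp$. Multiply it by an independent $\chi$ variable with $\dim S_{i-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $S_{i-1}$. Call the result $g_i$. It is standard Gaussian and independent of the history. It determines $U^\top\nu$, and

$$U^\top x_i\in E_{i-1}+W_i.\tag{4}$$

Now reveal $U$ on $S_i$. Both revelations only condition on the action of $U$ on a subspace of $S_i$, so the second property persists.

Since $A$ is tridiagonal, (3) and (4) place the gradient of $F_i$ in $S_i$. The answer to a gradient query is therefore determined. If $m=1$, then $A=\lambda I$, and the whole function $F_i(U^\top\cdot,\cdot,\cdot)$ is determined by $U$ on $E_i$. So the answer to a full query is determined too.

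*Part 5: The modified run is the true run.* The law of $W_q$ is invariant under permutations of the $M$ blocks. Writing $\Pi$ for orthogonal projections, we obtain

$$\mathbb E\,\|\Pi_{E_q}\Pi_{W_q}\|^2\le\mathbb E\operatorname{tr}(\Pi_{E_q}\Pi_{W_q})\le qmJ/M .$$

For large $M$, Markov's inequality gives $\|\Pi_{E_q}\Pi_{W_q}\|\le r/(50R)$ with probability at least $0.9$. Assume this event, and write $U^\top x_i=e+v$ with $e\in E_{i-1}$ and $v\in W_i$.

If $|x_i|>5R$, the cutoff vanishes near the query. Otherwise $|v|/2\le|v-\Pi_{E_q}v|\le5R$. Coordinates $i$ to $q$ of $U^\top x_i$ are then at most $r/5$ in absolute value, so all the removed gates vanish near the query. In both cases $F=F_i$ near query $i$.

The two runs therefore coincide. The output has value $F_q\ge0$, while $f^*(1)=-1$. We have defeated $Jm-1\ge cm/(rs)$ queries.

For $k=2$, take $m=1$ and $r$ arbitrarily small. For $k\ge3$, take $r=\lambda^{1/(k-2)}$, with $m=1$ for full queries and $m=\lceil1/s\rceil$ for gradient queries. ∎

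## Appendix D: Proofs of Proposition 8 and Theorem 10

### D.1 A Combination Lock

Let $B$ be even and let $N$ be a multiple of $B$. Split $\{1,\dots,N\}$ into groups $I_1,\dots,I_B$ of equal size. For uniformly random $\sigma\in\{0,1\}^N$, define the phases

$$\vartheta_b(z)=2\pi\sum_{j\in I_b}\sigma_j\,\theta(z-j+1).$$

Near any $z$, the vector $(e^{{\rm i}\vartheta_b})_b$ depends on at most one bit, and at most one of its entries differs from $1$. For $z\ge N$ we have $\vartheta_b=2\pi n_b$, where $n_b=\sum_{j\in I_b}\sigma_j$.

**Lemma 14 (Lock).** *Let $G^\sigma$ be functions and $a^\sigma$ be points with the following properties.*

- *Near each point $(x,t)$, the function $G^\sigma$ depends on at most one bit of $\sigma$, whose index is determined by the point.*
- *The point $a^\sigma$ has $B$ disjoint blocks of coordinates. According to the parity of $n_b$, block $b$ takes one of two fixed values at distance at least $\sqrt{2/B}$.*

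*Define*

$$f^\sigma=G^\sigma-2\tau_3(t)\big(1-\theta(8|x-a^\sigma|^2)\big).$$

*Then a deterministic algorithm making at most $N/2$ full queries to $f^\sigma$ returns $\hat x$ with $f_1^\sigma(\hat x)=G_1^\sigma(\hat x)$, except with probability at most $Ne^{-B/16}$.*

*Proof.* Run the algorithm on $G^\sigma$, and reveal the relevant bit at each query. At any moment, at least $B/2$ groups contain an unrevealed bit. Given the revealed bits, the parities of these groups are independent and uniform.

Let $x$ be the next query or the output. In each block, one of the two possible values lies at squared distance at least $1/(2B)$ from the corresponding block of $x$. Call its parity bad. If $|x-a^\sigma|^2\le1/16$, then at most $B/8$ parities are bad. By Hoeffding's inequality for $B/2$ fair coins, this has probability at most $e^{-B/16}$.

There are at most $N$ such points $x$. If none of them satisfies $|x-a^\sigma|^2\le1/16$, then $f^\sigma=G^\sigma$ near all of them, and the run on $f^\sigma$ is the same. ∎

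The term added to $G^\sigma$ is tame and bounded. In both applications the branch rests at $a^\sigma$ whenever $\tau_3>0$. The added term is then locally constant in $x$, so it affects neither stationarity nor curvature along the branch.

### D.2 Proof of Proposition 8

*Part 1: The construction.* Let $r=\lambda^{3/(2k-2)}$. Since $k\ge4$, we have $r\ge s$. Let

$$B=2\lceil8\ln(10/\lambda)\rceil,\qquad N=B\lfloor1/(rsB)\rfloor .$$

For small $\lambda$, we have $1/(2rs)\le N\le1/(rs)\le1/\lambda$ and $Ne^{-B/16}\le0.1$. Put

$$\omega_b(y)=e^{{\rm i}\vartheta_b(y/r)}-1,\qquad\rho(t)=\lambda+\tau_2(t)(1/B-\lambda).$$

The variables are $y\in\mathbb R$ and $\zeta_b,v_b\in\mathbb C\cong\mathbb R^2$ for $1\le b\le B$, so the dimension is $4B+1$. With $\kappa_b=\kappa(\zeta_b,v_b)$, define

$$G^\sigma=K(y,t)+\sum_b\Big[\kappa_b\,|\zeta_b^2-sv_b-\rho(t)|^2+(1-\kappa_b)|\zeta_b|^2\Big]+\lambda\sum_b\big|v_b-s\,\omega_b(y)\,\kappa(v_b/r)\big|^2 .$$

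This function is non-negative and coercive. The bits act only on the variables $v_b$, which in turn steer the two square roots $\pm\zeta_b$ around each other.

*Part 2: Smoothness.* In the first sum, the derivatives of order at least two in $(\zeta_b,v_b)$ are bounded. Any derivative involving $t$ is at most $C/B$. Along a unit direction with blocks $\xi_b$, the $i$-th derivative of the sum is therefore at most $C\sum_b(|\xi_b|^i+1/B)\le C$ for $i\ge2$.

In the second sum, the $b$-th term equals $\lambda|v_b|^2+\lambda sr\,\Phi_b(v_b/r,y/r)$, where

$$\Phi_b(V,z)=-2\operatorname{Re}\big(\bar V(e^{{\rm i}\vartheta_b(z)}-1)\big)\kappa(V)+\frac sr\,|e^{{\rm i}\vartheta_b(z)}-1|^2\kappa(V)^2 .$$

The derivatives of $\Phi_b$ are bounded, and near any $y$ at most one $\Phi_b$ is non-zero. Its contribution to a derivative of order $i\le k$ is at most $C\lambda^{3/2}r^{1-k}=C$. Hence $G^\sigma$ is tame.

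*Part 3: The branch.* Consider the continuous path

$$y=y^*(t),\qquad v_b=s\,\omega_b(y),\qquad\zeta_b=\sqrt{\rho(t)}\;e^{{\rm i}\vartheta_b(y/r)/2}.$$

Its starting point does not depend on $\sigma$. All cutoffs equal $1$ near it, because $|v_b|\le2s\le2r$ and $|\zeta_b|\le1$.

While $\tau_2=0$, we have $\zeta_b^2=\lambda(1+\omega_b)=\rho+sv_b$. Once $\tau_2>0$, we have $y=1/s\ge Nr$, so $v_b=0$ and $\zeta_b^2=\rho$. Thus $G^\sigma$ vanishes on the path, which consists of minimizers. The Hessian form there is

$$\lambda\,{\rm d}y^2+2\lambda\sum_b|{\rm d}v_b-s\omega_b'\,{\rm d}y|^2+2\sum_b|2\zeta_b\,{\rm d}\zeta_b-s\,{\rm d}v_b|^2 .$$

We have $\sum_b|s\omega_b'|^2\le Cs^2/r^2\le C$ and $|\zeta_b|\ge s$. Up to constants, the form therefore bounds first $\lambda\,{\rm d}y^2$, then $\lambda|{\rm d}v|^2$, and then $\lambda|{\rm d}\zeta|^2$. So the Hessian is at least $c\lambda I$.

*Part 4: Conclusion.* The end point $a^\sigma$ has $\zeta_b=(-1)^{n_b}/\sqrt B$, so Lemma 14 applies. After $N/2$ full queries, the output has a non-negative value with probability at least $0.9$, whereas $f^*(1)=-2$. Finally, $N\ge\frac12\lambda^{-(k+2)/(2k-2)}$. ∎

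### D.3 Proof of Theorem 10

*Part 1: The construction.* Take $N=B^2$, with $B$ even and so large that $N/2\ge q$ and $Ne^{-B/16}\le0.1$. The variables are $x_{b,l}\ge0$ for $1\le b\le B$ and $l\in\mathbb Z/6\mathbb Z$. Each block is a ring in which non-adjacent variables inhibit each other, as in threshold-linear networks [19]. Put

$$(Lx)_{b,l}=x_{b,l+2}+x_{b,l+3}+x_{b,l+4},\qquad\eta(t)=N^{-k}+\tau_2(t)\big(B^{-1/2}-N^{-k}\big),$$

$$d_{b,l}(t)=\eta(t)\cos\big(\vartheta_b(3Nt)-2\pi l/3\big),\qquad G^\sigma=\tfrac12|x|^2+\kappa(x)\big(x^\top Lx-d(t)^\top x\big).$$

The matrix $L$ is symmetric with $\|L\|\le3$, and $|d|^2=3B\eta^2\le3$.

For $t\le1/3$, only one block of $d$ moves at a time, and its amplitude is $N^{-k}$. Afterwards only $\eta$ changes. So the derivatives of $d$ up to order $k$ are bounded by $C$, and $G^\sigma$ is tame and coercive.

*Part 2: The branch.* There are one or two consecutive integers $l$ with $|\vartheta_b(3Nt)-2\pi l/3|\le\pi/2$. Let $Z_b$ be the set of their residues modulo $6$. Put $x_{b,l}^*=d_{b,l}$ for $l\in Z_b$, and $x^*_{b,l}=0$ otherwise.

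This path is feasible, and it is continuous because $d_{b,l}=0$ when $l$ enters or leaves $Z_b$. Each of its blocks is non-zero, and its starting point does not depend on $\sigma$.

Since $|x^*|<3$, the gradient on the path is $x^*+2Lx^*-d$. Its entries are as follows.

- For $l\in Z_b$, the entry is $0$, because $(Lx^*)_{b,l}=0$.
- For $l\in Z_b+3$, the entry is $2\sum_{l'\in Z_b}x^*_{b,l'}-x^*_{b,l-3}>0$.
- For all other $l$, the entry is positive, because $d_{b,l}<0$.

So $x^*$ is a KKT point whose multipliers vanish exactly on the sets $Z_b$. On those coordinates, the Hessian $I+2L$ restricts to the identity. The strong second-order condition holds with constant $1$.

*Part 3: Conclusion.* Block $b$ of the end point $a^\sigma$ is $e_0/\sqrt B$ or $e_3/\sqrt B$, according to the parity of $n_b$. Lemma 14 applies, and $f^*(1)=-\frac12-2$. On the feasible set,

$$G_1^\sigma(x)\ge\tfrac12|x|^2-\sqrt3\,|x|\ge-\tfrac32 .$$

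The gap is thus at least $1$. Dividing $f^\sigma$ by a constant that depends only on $k$ completes the proof. ∎
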